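# Template shape estimation at every noise level: mean curvature flow and sharp comparison theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Registering noisy objects and averaging them gives a biased estimate of their template. Miolane, Holmes and Pennec showed that for small noise $\sigma$ the bias is $-\sigma^2H/2$, where $H$ is the mean curvature vector of the template's orbit. Their guiding example is the action of rotations on a Euclidean space. We ask whether this example is the best case, and what $H$ controls when $\sigma$ is not small. We prove three theorems that hold at every noise level. First, among all linear actions with $p$-dimensional orbits and all templates of a given size, the rotations of $\mathbb R^{p+1}$ have the smallest bias. Second, the estimate stays within $2\sigma\sqrt q$ of the reverse mean curvature flow of the template's orbit, where $q$ is the dimension of the shape space. Third, the residual sum of squares is stochastically smaller than its classical $\chi^2$ approximation. The last two results extend to manifolds of nonnegative curvature with heat kernel noise.

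## Introduction

Landmark configurations, signals and images are usually observed in an arbitrary pose and with measurement error. The standard summary of such data aligns the objects and then averages them. Alignment also acts on the noise, so part of the noise survives the averaging and enters the estimated template.

Miolane, Holmes and Pennec [17] explained this effect geometrically. For a template $Y$ with principal orbit, the asymptotic estimate $\hat Y$ satisfies
$$\operatorname{Log}_Y\hat Y=-\tfrac{\sigma^2}{2}H(Y)+O(\sigma^4).\tag{1}$$
The remainder depends on the action and on the template. Formula (1) therefore gives no guarantee at the noise levels where a correction matters most. For those levels, [17] relies on explicit examples, chiefly the rotations of $\mathbb R^k$.

What does that example say about an arbitrary action? We show that it is extremal. We also show that (1) is the first step of a flow, which keeps describing the data when the expansion no longer does.

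### Related work

**Bias of the mean shape.** The inconsistency of the Procrustes estimate of form goes back to Lele [14]. Kent and Mardia [11] proved that, in the plane and with isotropic errors, the shape is nevertheless estimated consistently. Devilliers, Allassonnière, Trouvé and Pennec [3] proved inconsistency for general linear actions, with bounds that depend on the action and on the template. For large noise, [4] shows that the bias lies within $2|Y|$ of $\sigma K$, where $K>0$ is the largest Gaussian width of an orbit of unit radius. These two papers allow infinite dimensions and non-Gaussian noise. They do not identify the least biased action or the smallest value of $K$. Yin and Ling [26] study the related problem of registering pure noise to a fixed template.

**Procrustes residuals.** Sibson [21], Langron and Collins [13] and Goodall [5] derived $\chi^2$ approximations for Procrustes sums of squares. These are perturbative results, as is the recent normal approximation of Luo [15] for the estimated rotations. Nonasymptotic bounds by a limiting null law are known in other problems, for instance for tests of rank [20].

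**Distance to a submanifold.** We use the comparison method of Heintze and Karcher [7], which Thompson [24] applied to the distance from Brownian motion to a submanifold. The distance to a mean curvature flow is studied in [2], and a stochastic representation of this flow is given in [22]. It is classical that Brownian motion projects to the quotient with drift $-H/2$ [19], and that mean curvature flow moves orbits along the gradient of their volume [18]. Our distributional bounds have the form of the Gaussian waist inequalities of Gromov [6] and Klartag [12].

### Contributions and outline

**Contributions.** There are three. The first is a lower bound on the bias of any linear action with positive-dimensional orbits, optimal for every template size and noise level. Its proof constructs a self-expanding solution of mean curvature flow through the template. The second is a description of the estimate by a flow, with an error that involves neither the curvature of the orbits nor the dimension of the group. The third is a one-sided, finite-sample version of the $\chi^2$ theory of Procrustes analysis. It rests on the observation that the samples which can be registered exactly form a minimal submanifold. To our knowledge these results are new. The lemmas of Appendix B are standard in substance.

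**Outline.** Section 1 sets up the model. Section 2 states the theorems and their limits. Section 3 draws consequences for bias correction, and Section 4 treats examples. The proofs are in the appendices.

## 1. Geometric setting

### 1.1 Two running examples

In the *rotation example*, $SO(k)$ acts on $\mathbb R^k$, with $k\ge2$. The orbits are spheres, and the shape of a point is its norm.

In the *landmark example*, an object is a centered configuration of $L$ points in $\mathbb R^2$ or $\mathbb R^3$. Rotations act on all the points at once.

### 1.2 Differential geometry of the orbits

Let $M$ be a complete connected Riemannian manifold of dimension $m$ and nonnegative sectional curvature. A compact Lie group $G$ acts on $M$ by isometries. We speak of the *linear case* when $M=\mathbb R^m$ and $G$ acts by orthogonal matrices. The shape space $Q=M/G$ has the distance
$$d_Q(x,y)=\min_{g\in G}d_M(x,gy).$$

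Let $p$ be the largest dimension of an orbit. We set $q=m-p$ and assume $q\ge1$. A point is *regular* if its orbit has dimension $p$. It is *principal* if its isotropy group is minimal up to conjugacy. Principal points are regular and form an open set $M^*$ of full measure. The map $M^*\to M^*/G$ is a Riemannian submersion onto a manifold of dimension $q$ [1].

For a regular point $z$, let $H(z)$ be the trace of the second fundamental form of its orbit. There is an invariant function $V\geq 0$, positive exactly at the regular points and proportional to the orbit volume on $M^*$, such that $H=-\nabla\log V$ (Lemma B.1). The *reverse mean curvature flow* is the equation
$$\dot Z_t=-\tfrac12H(Z_t)=\tfrac12\nabla\log V(Z_t).\tag{2}$$
Formula (1) is an Euler step of (2) of duration $\sigma^2$.

### 1.3 The generative model

We fix templates $Y_1,\dots,Y_n$ and poses $g_1,\dots,g_n$. In the linear case the data are
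$$X_i=g_iY_i+\sigma\epsilon_i,$$
with independent standard Gaussian vectors $\epsilon_i$. On a curved $M$, the $X_i$ are the positions at time $\sigma^2$ of independent Brownian motions, with generator $\Delta/2$, started at the points $g_iY_i$.

The poses do not affect the law of the shapes, so we take $g_i=\mathrm{id}$. In the *single-template model* all $Y_i$ equal $Y$, and $X$ denotes one observation.

### 1.4 The estimator and its residuals

The residual sum of squares is
$$R_n(X_1,\dots,X_n)=\min_{z\in M}\sum_{i=1}^n d_Q^2(X_i,z).$$
Any minimizer is an estimate $\hat Y_n$. In the single-template model, $\hat Y$ denotes any minimizer of $\mathbb E\,d_Q^2(X,\cdot)$. The limit points of $\hat Y_n$ are almost surely such minimizers [27]. We call $d_Q(\hat Y,Y)$ the *bias*. Uniqueness of the minimizers is never assumed.

We write $\chi_k^2(\lambda)$ for the noncentral chi-square law, which has mean $k+\lambda$. We write $A\preceq B$ if $\mathbb P(A>a)\le\mathbb P(B>a)$ for all $a$.

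## 2. Quantification of the bias at finite noise

### 2.1 The rotation example

For a unit vector $e$ and a standard Gaussian vector $\epsilon$ in $\mathbb R^k$, put
$$\mu_k(y,\sigma)=\mathbb E\,|ye+\sigma\epsilon|.$$
In the rotation example, a template of size $y$ gives $|\hat Y|=\mu_k(y,\sigma)$, and the bias is $\mu_k(y,\sigma)-y$. At the origin,
$$\mu_k(0,\sigma)=\sigma\sqrt2\;\Gamma\!\left(\tfrac{k+1}2\right)\big/\,\Gamma\!\left(\tfrac k2\right).$$

The Gaussian Poincaré inequality gives $\operatorname{Var}|X|\le\sigma^2$. Equivalently,
$$\mu_k(y,\sigma)^2\ge y^2+(k-1)\sigma^2.\tag{3}$$
The right side is the squared radius that the flow (2) reaches at time $\sigma^2$. As $k$ grows, the shapes move far from the template, but their spread does not exceed $\sigma$.

### 2.2 The general case

Every linear action lies between two copies of the rotation example.

**Theorem 1 (Rotations are the least biased action).** *Consider the single-template model in the linear case, with $p\ge1$. For every template $Y$ and every $\sigma>0$,*
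$$\mu_{p+1}(|Y|,\sigma)\ \le\ |\hat Y|\ \le\ \mu_m(|Y|,\sigma).\tag{4}$$
*In particular,*
$$d_Q(\hat Y,Y)\ \ge\ \mu_{p+1}(|Y|,\sigma)-|Y|,$$
*with equality for the rotations of $\mathbb R^{p+1}$. If $Y$ is regular and the lower bound in (4) is attained for some $\sigma$, then the orbit of $Y$ is a round $p$-sphere centered at the origin.*

*Proof.* See Appendix C. ∎

The content is the lower bound. It applies to singular templates too, and it uses only one number attached to the action. At $Y=0$ it gives the optimal lower bound $K\ge\mu_{p+1}(0,1)$ on the large-noise constant of [4], normalized here for standard Gaussian noise.

The next theorem locates the estimate in the shape space.

**Theorem 2 (The data follow the flow).** *For every regular $Z_0\in M$, equation (2) has a solution for all $t\ge0$. In the single-template model, for every $Y$ and $\sigma>0$,*
$$d_Q^2(X,Z_{\sigma^2})\ \preceq\ \sigma^2\chi_q^2\!\left(d_Q^2(Y,Z_0)/\sigma^2\right).\tag{5}$$
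*If $Y$ is regular and $Z_0=Y$, then*
$$d_Q(\hat Y,Z_{\sigma^2})\le2\sigma\sqrt q,\qquad n\,d_Q^2(\hat Y_n,Z_{\sigma^2})\preceq4\sigma^2\chi^2_{nq}.\tag{6}$$

*Proof.* See Appendix D. ∎

Thus the curvature of the orbits displaces the data but does not disperse them. The order $\sigma\sqrt q$ cannot be improved in general. For the sign changes of $\mathbb R^q$ and $Y=0$, the flow is constant and $|\hat Y|=\sigma\sqrt{2q/\pi}$.

It is conjectured in [17] that large noise drives the estimate to an equilibrium between the repulsions of the singular shapes. The flow gives a quantitative version of this picture.

**Corollary 3.** *In the linear case with $p\ge1$, let $u$ be a regular critical point of $V$ on the unit sphere, for instance a maximizer. Then, for every $Y$ and $\sigma>0$,*
$$d_Q\!\left(\frac{\hat Y}{\sigma\sqrt p},\,u\right)\le2\sqrt{\frac qp+\frac{|Y|^2}{p\sigma^2}}.$$

We now turn to the residuals, and allow the templates to differ.

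**Theorem 4 (The $\chi^2$ approximation is conservative).** *Let $n\ge2$ and $\lambda=R_n(Y_1,\dots,Y_n)/\sigma^2$. For every $\sigma>0$,*
$$R_n(X_1,\dots,X_n)\ \preceq\ \sigma^2\chi^2_{(n-1)q}(\lambda).\tag{7}$$
*In the linear case, put $\lambda'=\sum_i|Y_i|^2/\sigma^2-\lambda$. The data can be coupled with independent variables $U\sim\chi^2_{(n-1)q}(\lambda)$ and $U'\sim\chi^2_{np+q}(\lambda')$ so that, almost surely,*
$$R_n\le\sigma^2U,\qquad n|\hat Y_n|^2\ge\sigma^2U'.\tag{8}$$
*In this case the two sides of (7) have the same mean only if $G$ acts trivially.*

*Proof.* See Appendix E. ∎

In the linear case, $\sum_i|X_i|^2=R_n+n|\hat Y_n|^2$. So (8) is Cochran's theorem for this decomposition, with inequalities in place of identities. The degrees of freedom in (7) are optimal: for a single principal template, $R_n/\sigma^2$ converges in law to $\chi^2_{(n-1)q}$ as $\sigma\to0$.

### 2.3 Limitations and extensions

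**Beyond nonnegative curvature.** Some curvature assumption is necessary. Take the trivial group on the hyperbolic plane. Brownian motion has positive speed there, so $\mathbb ER_2$ grows like $\sigma^4$ and (7) fails.

**Beyond equal noise levels.** In the rotation example with $Y=0$ and two noise levels $\sigma_1\ne\sigma_2$, the residual $R_2$ is about $k(\sigma_1-\sigma_2)^2/2$ for large $k$, although $q=1$. The two observations have followed the flow for different times.

**Beyond the heat kernel.** On curved manifolds we do not treat other generalizations of the Gaussian law, such as the image of a tangent Gaussian under the exponential map. In the linear case they all coincide.

**Range of the flow approximation.** In the linear case $|Z_t|^2=|Z_0|^2+pt$, by homogeneity of $V$. The error in (6) is small compared with the bias when $q\ll p$ and $|Y|=O(\sigma\sqrt p)$. For small $\sigma$ and a fixed principal template, (1) is more precise.

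## 3. Consequences for bias correction

### 3.1 A guaranteed rule of thumb

By (3) and Theorem 1, in the linear case with $p\geq1$ and $Y\neq0$,
$$\frac{d_Q(\hat Y,Y)}{|Y|}\ \ge\ \sqrt{1+\frac{p\sigma^2}{|Y|^2}}-1.\tag{9}$$
A correction is therefore needed as soon as $\sigma\sqrt p$ is comparable to $|Y|$, wherever the template lies.

### 3.2 The input of the bootstrap

The iterative bootstrap of [17] looks for a template whose asymptotic estimate equals the observed one. Inequality (4) brackets the size of any such template without simulation. It also shows that none exists when $|\hat Y_n|<\mu_{p+1}(0,\sigma)$. We do not address the convergence of that algorithm.

The bootstrap also needs $\sigma$, for which the usual estimate is $\hat\sigma^2=R_n/((n-1)q)$. By Theorem 4, in the single-template model and for any nontrivial linear action, $\mathbb E\hat\sigma^2<\sigma^2$.

### 3.3 Testing for shape variability

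Suppose that $\sigma$ is known. Reject the single-template model when $R_n/\sigma^2$ exceeds the $1-\alpha$ quantile of $\chi^2_{(n-1)q}$. By (7), this test has level at most $\alpha$ for every template, sample size and noise level. Inverting the noncentral bound gives a lower confidence bound on the true variability $R_n(Y_1,\dots,Y_n)$.

If the templates take exactly $J<n$ distinct shapes, we may apply (7) within each group. The optimal $J$-means cost is then stochastically smaller than $\sigma^2\chi^2_{(n-J)q}$.

## 4. Applications

### 4.1 Landmarks

In the plane, $M=\mathbb C^{L-1}$ and $p=1$. For a unit vector $u$, the mean of $|\langle u,X\rangle_{\mathbb C}|$ is $\mu_2(|\langle u,Y\rangle_{\mathbb C}|,\sigma)$. By (12) below, $|\hat Y|=\mu_2(|Y|,\sigma)$. Planar Procrustes analysis thus attains the lower bound in (4) for every $L$, $Y$ and $\sigma$.

In space, with $L\ge3$, we have $p=3$ and $q=3L-6$. Hence, for every configuration,
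$$|\hat Y|\ge\mu_4(|Y|,\sigma),$$
and in the single-template model $R_n\preceq\sigma^2\chi^2_{(n-1)(3L-6)}$.

### 4.2 Triangles on the optic nerve head

For triangles in space with $\sigma=400\,\mu$m, [17] reports a bias below $1\,\mu$m. If $\sigma$ is the standard deviation of each coordinate, (9) allows such a value only when $|Y|>23$ cm. For $|Y|=3$ mm it gives at least $78\,\mu$m. We have not reanalyzed the data, but under this reading the reported values understate the asymptotic bias of the model.

### 4.3 Spectra of symmetric matrices

Let $O(N)$ act by conjugation on symmetric $N\times N$ matrices, with the Frobenius norm. Shapes are ordered spectra, $q=N$ and $p=N(N-1)/2$. Since $V\propto\prod_{i<j}|z_i-z_j|$, the flow is
$$\dot z_i=\frac12\sum_{j\ne i}\frac1{z_i-z_j}.$$
For $Y$ with simple spectrum, it is solved by the zeros of $e^{-(t/4)\partial_x^2}\det(xI-Y)$.

When $|Y|=O(\sigma N)$, the bias has order $\sigma N$, and these zeros describe it up to $2\sigma\sqrt N$. The equilibrium of Corollary 3 is, up to scale, the set of zeros of the Hermite polynomial. In this example (5) also follows from the monotonicity of the drift of Dyson's Brownian motion. Theorem 2 shows that this special structure is not needed.

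## Conclusion

The mean curvature of the orbits governs template estimation at every noise level. It moves the data along a flow, and it cancels from the leading term of the residuals. The bias it creates is never smaller than in the rotation example with the same orbit dimension. Whether Theorem 1 has an analogue on curved manifolds remains open.

## References

1. D. Alekseevsky, A. Kriegl, M. Losik, P. W. Michor, *The Riemannian geometry of orbit spaces*, Publ. Math. Debrecen 62 (2003).
2. L. Ambrosio, H. M. Soner, *Level set approach to mean curvature flow in arbitrary codimension*, J. Differential Geom. 43 (1996).
3. L. Devilliers, S. Allassonnière, A. Trouvé, X. Pennec, *Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent*, arXiv:1608.03703.
4. L. Devilliers, X. Pennec, S. Allassonnière, *Inconsistency of template estimation with the Fréchet mean in quotient space*, arXiv:1703.01232.
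5. C. Goodall, *Procrustes methods in the statistical analysis of shape*, J. Roy. Statist. Soc. B 53 (1991).
6. M. Gromov, *Isoperimetry of waists and concentration of maps*, Geom. Funct. Anal. 13 (2003).
7. E. Heintze, H. Karcher, *A general comparison theorem with applications to volume estimates for submanifolds*, Ann. Sci. École Norm. Sup. 11 (1978).
8. W.-Y. Hsiang, H. B. Lawson, *Minimal submanifolds of low cohomogeneity*, J. Differential Geom. 5 (1971).
9. S. Huckemann, *On the meaning of mean shape*, arXiv:1002.0795.
10. T. Ilmanen, *Lectures on mean curvature flow and related equations*, lecture notes, Trieste (1995).
11. J. T. Kent, K. V. Mardia, *Consistency of Procrustes estimators*, J. Roy. Statist. Soc. B 59 (1997).
12. B. Klartag, *Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets*, arXiv:1702.02315.
13. S. P. Langron, A. J. Collins, *Perturbation theory for generalized Procrustes analysis*, J. Roy. Statist. Soc. B 47 (1985).
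14. S. Lele, *Euclidean distance matrix analysis (EDMA): estimation of mean form and mean form difference*, Math. Geol. 25 (1993).
15. S. Luo, *Uncertainty quantification of least squares estimator for generalized orthogonal Procrustes problems*, arXiv:2612.00054.
16. C. Mantegazza, A. C. Mennucci, *Hamilton–Jacobi equations and distance functions on Riemannian manifolds*, Appl. Math. Optim. 47 (2003).
17. N. Miolane, S. Holmes, X. Pennec, *Template shape estimation: correcting an asymptotic bias*, SIAM J. Imaging Sci. 10 (2017), arXiv:1610.01502.
18. T. Pacini, *Mean curvature flow, orbits, moment maps*, Trans. Amer. Math. Soc. 355 (2003).
19. E. J. Pauwels, *Riemannian submersions of Brownian motions*, Stochastics Stochastics Rep. 29 (1990).
20. J. R. Schott, *Optimal bounds for the distributions of some test criteria for tests of dimensionality*, Biometrika 71 (1984).
21. R. Sibson, *Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling*, J. Roy. Statist. Soc. B 41 (1979).
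22. H. M. Soner, N. Touzi, *A stochastic representation for mean curvature type geometric flows*, Ann. Probab. 31 (2003).
23. V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965).
24. J. Thompson, *Brownian motion and the distance to a submanifold*, Potential Anal. 45 (2016).
25. S.-T. Yau, *On the heat kernel of a complete Riemannian manifold*, J. Math. Pures Appl. 57 (1978).
26. J. Yin, S. Ling, *Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems*, arXiv:2611.13546.
27. H. Ziezold, *On expected figures and a strong law of large numbers for random elements in quasi-metric spaces*, Trans. Seventh Prague Conference (1977).

## Appendix A. Notation

The second fundamental form of a submanifold is $h(v,w)=(\nabla_vw)^\perp$, and its mean curvature vector is $\operatorname{tr}h$. For a subspace $E$, we write $\operatorname{tr}_E$ for the trace of a bilinear form restricted to $E$, and $x^E$ for the orthogonal projection of $x$ on $E$.

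The Lie algebra $\mathfrak g$ of $G$ carries an $\operatorname{Ad}$-invariant inner product. The symbol $\mathcal N$ denotes a complete connected manifold of nonnegative sectional curvature, and $B_t$ is Brownian motion on it.

## Appendix B. Preliminaries

### B.1 The volume of the orbits

Let $A_z:\mathfrak g\to T_zM$ be the infinitesimal action at $z$. Define $V(z)\ge0$ by letting $V(z)^2$ be the $p$-th elementary symmetric function of the eigenvalues of $A_z^*A_z$.

**Lemma B.1.** *The function $V$ is continuous and invariant. It is positive exactly on the regular set, where it is smooth and $H=-\nabla\log V$. In the linear case it is homogeneous of degree $p$.*

*Proof.* Only the formula for $H$ does not follow directly from the definition. At a principal point, $V(z)$ is the Jacobian of the orbit map $G/G_z\to Gz$. Principal isotropy groups are conjugate, so $\operatorname{vol}(Gz)$ is a fixed multiple of $V(z)$ on $M^*$.

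A normal vector $\nu$ at a principal point extends to an invariant normal field along the orbit. The first variation of volume then gives $\partial_\nu\log V=-\langle H,\nu\rangle$. Both $H$ and $\nabla\log V$ are normal to the orbits, so they are opposite on $M^*$. Both are continuous on the regular set, in which $M^*$ is dense. ∎

### B.2 The Laplacian of a squared distance

Let $\Sigma\subset\mathcal N$ be closed and nonempty, and put $F=\operatorname{dist}^2(\cdot,\Sigma)$. This function is locally semiconcave [16]. By Alexandrov's theorem it has a second-order expansion at almost every point. Its distributional Laplacian is a measure whose singular part is nonpositive and whose density is the pointwise Laplacian. Hence an almost everywhere upper bound on $\Delta F$ also holds in the sense of distributions. Moreover, $|\nabla F|^2=4F$ wherever $F$ is differentiable.

**Lemma B.2.** *Suppose that $F$ has a second-order expansion at $x$. Let $\gamma:[0,1]\to\mathcal N$ be a minimizing geodesic from a nearest point $z\in\Sigma$ to $x$. If, near $z$, the set $\Sigma$ is a submanifold of codimension $k$ with mean curvature vector $H_\Sigma$, then*
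$$\tfrac12\Delta F(x)\le k-\langle H_\Sigma(z),\gamma'(0)\rangle.$$

*Proof.* Choose an orthonormal basis at $z$ whose vectors are tangent or normal to $\Sigma$, and transport it in parallel along $\gamma$. For each resulting field $e(\tau)$ we build a variation $\gamma_a$ of $\gamma$ with $\gamma_a(0)\in\Sigma$ and $\gamma_a(1)=\exp_x(a\,e(1))$. Its energy $\mathcal E(a)=\int_0^1|\gamma_a'|^2$ is at least $F(\gamma_a(1))$, with equality at $a=0$. Therefore $\operatorname{Hess}F(e(1),e(1))\le\mathcal E''(0)$.

If $e(0)$ is normal, take the variation field $\tau e(\tau)$ and keep the initial point fixed. The second variation formula and the sign of the curvature give $\mathcal E''(0)\le2$.

If $e(0)$ is tangent, take the variation field $e(\tau)$ and move the initial point along a geodesic of $\Sigma$. The curvature term is again nonpositive, and the boundary term gives
$$\mathcal E''(0)\le-2\langle h(e(0),e(0)),\gamma'(0)\rangle.$$
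Summing over the basis proves the lemma. ∎

### B.3 Comparison with chi-square laws

**Lemma B.3.** *Let $k\ge1$ be an integer, and let $B_0=x_0$.*

*(a) Let $F:[0,T]\times\mathcal N\to[0,\infty)$ be locally Lipschitz. Assume that $|\nabla F|^2=4F$ almost everywhere, and that $\partial_tF+\frac12\Delta F\le k$ in the sense of distributions. Then*
$$F(T,B_T)\preceq T\chi_k^2\big(F(0,x_0)/T\big).$$

*(b) Let $\mathcal N=\mathbb R^d$ with $d>k$. Let $F$ be the squared distance to a closed cone, with $\frac12\Delta F\le k$, and put $C(x)=|x|^2-F(x)$. There is a coupling with independent $U\sim\chi^2_k(F(x_0)/T)$ and $U'\sim\chi^2_{d-k}(C(x_0)/T)$ in which $F(B_T)\le TU$ and $C(B_T)\ge TU'$.*

*Proof.* For $\psi$ smooth, bounded and with bounded derivatives, put
$$P_s^k\psi(a)=\mathbb E\,\psi\big(|\sqrt a\,e+\sqrt s\,\epsilon|^2\big),$$
with $\epsilon$ standard Gaussian in $\mathbb R^k$. The law $\chi_k^2(\lambda)$ is the mixture of the laws $\chi^2_{k+2j}$, with $j$ Poisson of mean $\lambda/2$. Differentiating this mixture and integrating by parts gives
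$$\partial_aP_s^k\psi=P_s^{k+2}\psi'.\tag{10}$$
So $v(s,a)=P_s^k\psi(a)$ is smooth in $a\geq0$ and inherits the monotonicity of $\psi$. The heat equation in $\mathbb R^k$ reads $v_s=2av_{aa}+kv_a$.

(a) Take $\psi$ nonincreasing and set $w(t,x)=v(T-t,F(t,x))$. In the sense of distributions,
$$\partial_tw+\tfrac12\Delta w=-v_s+2Fv_{aa}+v_a\left(\partial_tF+\tfrac12\Delta F\right)\ge0,$$
because $v_a\le0$. The product is justified by testing the hypothesis against $-v_a\eta$, where $\eta\ge0$ is a test function.

The weak parabolic maximum principle on a relatively compact smooth domain gives
$$w(0,x_0)\le\mathbb E\,w(\tau\wedge T,B_{\tau\wedge T}),$$
where $\tau$ is the exit time. Brownian motion does not explode when the Ricci curvature is bounded below [25], and $w$ is bounded. Exhausting $\mathcal N$, we obtain
$$P_T^k\psi(F(0,x_0))\le\mathbb E\,\psi(F(T,B_T)).$$
This is the stated stochastic order.

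(b) At almost every $x$ there is a unique nearest point $\Pi x$ on the cone, and $\Pi x\perp x-\Pi x$. Thus $C=|\Pi x|^2$, and the gradients $\nabla F=2(x-\Pi x)$ and $\nabla C=2\Pi x$ are orthogonal. Also $|\nabla C|^2=4C$ and $\frac12\Delta C\ge d-k$.

Take $\psi(a,b)$ nonincreasing in $a$ and nondecreasing in $b$. Define $v$ by applying $P_s^k$ in $a$ and $P_s^{d-k}$ in $b$, and put $w=v(T-t,F,C)$. The mixed second derivative drops out by orthogonality, so
$$\partial_tw+\tfrac12\Delta w=v_a\left(\tfrac12\Delta F-k\right)+v_b\left(\tfrac12\Delta C-(d-k)\right)\ge0.$$
As in (a), $\mathbb E\psi(TU,TU')\le\mathbb E\psi(F(B_T),C(B_T))$. By mollification this holds for every bounded continuous $\psi$ with the same monotonicity.

Strassen's theorem [23] states that two laws ordered by all such functions, for a closed partial order, admit an ordered coupling. This completes the proof. ∎

## Appendix C. Proof of Theorem 1: the least biased action

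By scaling we take $\sigma=1$.

### C.1 Reduction to a support function

For a unit vector $u$, put
$$\ell_u(x)=\max_{g\in G}\langle gu,x\rangle,\qquad\Psi_u(x)=\mathbb E\,\ell_u(x+\epsilon).$$
The function $\Psi_u$ is smooth, convex, invariant and $1$-Lipschitz. Since $\ell_u$ is homogeneous of degree one, $\sqrt t\,\Psi_u(x/\sqrt t)$ solves the heat equation. At $t=1$ this gives
$$\Psi_u=\Delta\Psi_u+\langle x,\nabla\Psi_u\rangle.\tag{11}$$

For $\rho\ge0$ we have $\mathbb E\,d_Q^2(X,\rho u)=\mathbb E|X|^2+\rho^2-2\rho\Psi_u(Y)$. Minimizing over $\rho$ and $u$, as in [4], gives
$$|\hat Y|=\max_{|u|=1}\Psi_u(Y)_+.\tag{12}$$
The upper bound in (4) follows from $\ell_u(x)\le|x|$. The bound on the bias follows from the lower bound in (4), since $d_Q(\hat Y,Y)\ge|\hat Y|-|Y|$.

Define $\varphi$ on $\mathbb R^m$, and $f$ on $[0,\infty)$, by
$$\varphi(x)=\mu_{p+1}(|x|,1)=f(|x|^2).$$
The function $\varphi$ is $1$-Lipschitz. Identity (11), applied to the norm of $\mathbb R^{p+1}$, gives
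$$f(a)=2(p+1)f'(a)+4af''(a)+2af'(a).\tag{13}$$

Moreover, $f''<0$. Indeed, $f(a)$ is the average of $m_{p+1+2j}$ over $j$ Poisson of mean $a/2$, where $m_l=\mu_l(0,1)$. Since $m_{l+2}=m_l(l+1)/l$, the second differences
$$m_{l+4}-2m_{l+2}+m_l=-\frac{m_l}{l(l+2)}$$
are negative, and $4f''$ is their Poisson average.

We must find a unit vector $u$ with $\Psi_u(Y)\ge\varphi(Y)$. Both $\max_u\Psi_u$ and $\varphi$ are continuous, so we may assume that $Y$ is regular. The direction $u$ will be the end at infinity of a curve through $Y$.

### C.2 Rays

Let $\Omega$ be the component of $\{V>0\}$ that contains $Y$. Since $p\ge1$, the origin is not in $\Omega$. Put
$$W(x)=V(x)\,e^{|x|^2/2}.$$
A *ray* is a maximal geodesic of the conformal metric $W^2\langle\cdot,\cdot\rangle$ on $\Omega$, parametrized by Euclidean arc length $s\in(s_-,s_+)$. It satisfies
$$(Wc')'=\nabla W(c),\qquad|c'|=1,\tag{14}$$
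and its length in the conformal metric is $\int W\,ds$. Here and below $W$ is evaluated at $c(s)$.

The orbit of a ray orthogonal to the orbits is a self-expander of mean curvature flow. This combines the weighted description of expanders [10] with the reduction of [8]. We will use only equation (14).

Write $r=|c|$. By homogeneity, $\langle x,\nabla W\rangle=(p+|x|^2)W$. Thus (14) gives
$$(Wrr')'=\big(W\langle c,c'\rangle\big)'=(1+p+r^2)\,W>0.\tag{15}$$

**Lemma C.1.** *Suppose that $r'(s_0)>0$. Then $s_+=\infty$, and $r$ and $W$ tend to infinity as $s\to\infty$. There is a unit vector $u$ such that $|c/r-u|=o(1/r)$.*

*Proof.* By (15), $r'>0$ on $[s_0,s_+)$. Put $\beta=V(c/r)$, so that $Wrr'=\beta r'\,r^{p+1}e^{r^2/2}$. Taking logarithmic derivatives in (15) gives
$$\big(\log(\beta r')\big)'=\frac{1+p+r^2}{r}\cdot\frac{1-r'^2}{r'}\ \ge\ r(1-r'^2)\ \ge\ 0.\tag{16}$$
So $\beta r'\ge\delta>0$ on $[s_0,s_+)$. Now $r'\le1$, and $\beta$ is at most the maximum $\beta_{\max}$ of $V$ on the unit sphere. Hence $\beta\ge\delta$ and $r'\ge\delta/\beta_{\max}$.

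On bounded intervals the ray therefore stays in a compact subset of $\Omega$. It follows that $s_+=\infty$, and that $r$ and $W$ tend to infinity.

Since $\beta r'\le\beta_{\max}$, inequality (16) also shows that $\int_{s_0}^\infty r(1-r'^2)\,ds<\infty$. The speed of $c/r$ is $\sqrt{1-r'^2}/r$. By the Cauchy–Schwarz inequality,
$$\int_s^\infty|(c/r)'|\ \le\ \Big(\int_s^\infty r(1-r'^2)\Big)^{1/2}\Big(\int_s^\infty r^{-3}\Big)^{1/2}=o(1)\cdot O\big(1/r(s)\big).$$
So $c/r$ converges at the stated rate. ∎

### C.3 A ray through the template

**Lemma C.2.** *There is a ray with $c(0)=Y$ and the following properties.*

1. *The derivative $r'$ is positive everywhere.*
2. *There is a sequence $s_j\downarrow s_-$ along which $W\to0$.*
3. *The velocity $c'$ is everywhere orthogonal to the orbit of $c$.*

*Proof.* The segment $\{\tau Y:0<\tau\le1\}$ lies in $\Omega$, has finite conformal length, and has no limit in $\Omega$ as $\tau\to0$. So the conformal metric is incomplete. By the Hopf–Rinow theorem, some geodesic issued from $Y$ has finite length and cannot be extended. We orient the corresponding ray so that this part is $(s_-,0]$. Thus $\int_{s_-}^0W\,ds<\infty$.

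Suppose that $r'<0$ at some point. Lemma C.1, applied to the reversed ray, would make this integral infinite. Hence $Wrr'\ge0$ on the open interval $(s_-,s_+)$. This function is strictly increasing by (15), which proves property 1. In particular, $|c|\le|Y|$ on $(s_-,0]$.

Suppose that $W$ is bounded below by a positive constant on $(s_-,0]$. Then $s_-$ is finite and $c$ stays in a compact subset of $\Omega$. The ray could then be extended, which is impossible. This proves property 2.

Finally, let $\xi\in\mathfrak g$, acting as a skew-symmetric matrix. By (14) and the invariance of $W$,
$$\big(W\langle c',\xi c\rangle\big)'=\langle\nabla W,\xi c\rangle+W\langle c',\xi c'\rangle=0.$$
The constant $W\langle c',\xi c\rangle$ tends to zero along $s_j$, so it vanishes. This proves property 3. ∎

We fix this ray, and let $u$ be its limiting direction from Lemma C.1.

### C.4 A differential inequality along the ray

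Let $E=T_c(Gc)\oplus\mathbb Rc'$. By property 3 this is an orthogonal sum of dimension $p+1$.

A smooth invariant function $\phi$ is constant on each orbit, so its Laplacian along the orbit vanishes. With Lemma B.1, this reads
$$\operatorname{tr}_{T_c(Gc)}\operatorname{Hess}\phi=-\langle H,\nabla\phi\rangle=\langle\nabla\log V,\nabla\phi\rangle.$$
Therefore (14) gives
$$\frac{\big(W(\phi\circ c)'\big)'}{W}=\langle\nabla\log W,\nabla\phi\rangle+\operatorname{Hess}\phi(c',c')=\operatorname{tr}_E\operatorname{Hess}\phi+\langle c,\nabla\phi\rangle.$$

For $\phi=\Psi_u$, identity (11) shows that the right side equals
$$\Psi_u-\operatorname{tr}_{E^\perp}\operatorname{Hess}\Psi_u.$$
For $\phi=\varphi$ we have $\operatorname{Hess}\varphi=2f'I+4f''xx^{\mathsf T}$. By (13), the right side equals
$$\varphi-4f''\,|c^{E^\perp}|^2.$$
Hence the difference $D(s)=\Psi_u(c(s))-\varphi(c(s))$ satisfies
$$\frac{(WD')'}{W}=D-\operatorname{tr}_{E^\perp}\operatorname{Hess}\Psi_u+4f''\,|c^{E^\perp}|^2\ \le\ D,\tag{17}$$
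because $\Psi_u$ is convex and $f''<0$.

### C.5 Final result

As $s\to\infty$, Lemma C.1 gives
$$\Psi_u(c)\ge\langle u,c\rangle=r-\tfrac r2\,|c/r-u|^2=r-o(1).$$
Also $\varphi(c)\le\sqrt{r^2+p+1}=r+o(1)$. Therefore $\liminf_{s\to\infty}D(s)\ge0$.

Suppose that $D$ is negative somewhere, and let $(a,b)$ be a maximal interval on which $D<0$. By (17), $WD'$ is strictly decreasing on this interval. If $a>s_-$, then $D(a)=0$ and $D'(a)\le0$. If $a=s_-$, then $WD'\to0$ along $s_j$, because $|D'|\le2$.

In both cases $D'<0$ on $(a,b)$. So $D$ cannot return to zero, $b=\infty$, and $\liminf_{s\to\infty}D<0$. This is a contradiction.

Thus $D\ge0$ along the ray. At $s=0$ we obtain $\Psi_u(Y)\ge\varphi(Y)$, and (12) gives the lower bound in (4).

### C.6 The case of equality

Suppose that $Y$ is regular and $|\hat Y|=\varphi(Y)$. Then $D(0)=0$. Since $D\ge0$, the strong maximum principle for (17) gives $D\equiv0$. Both correction terms in (17) therefore vanish.

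First, $c\in E$ along the ray. Since $c$ is orthogonal to its own orbit and $r'>0$, this forces $c'=c/r$. Hence $u=Y/|Y|$.

Second, let $\nu$ be orthogonal to the space $E$ at $s=0$. Then $\operatorname{Hess}\Psi_u(Y)(\nu,\nu)=0$. This number is the integral of a positive Gaussian density against the nonnegative measure $\partial_\nu^2\ell_u$, so that measure is zero. Thus $\ell_u$ is affine along lines parallel to $\nu$, and $\ell_u(\nu)+\ell_u(-\nu)=0$. In other words, $\langle\nu,\cdot\rangle$ is constant on $Gu$. Its value is $\langle\nu,u\rangle=0$.

It follows that $Gu$ is a compact $p$-dimensional submanifold of the unit sphere of $E$. That sphere is connected and has dimension $p$, so the two coincide. ∎

## Appendix D. Proof of Theorem 2: the flow

### D.1 The distance to the moving orbit

Suppose that the solution of (2) exists on $[0,T]$. Put $F(t,x)=d_Q^2(x,Z_t)$, a locally Lipschitz function. At almost every $(t,x)$ it is differentiable in $t$ and has a second-order expansion in $x$.

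At such a point, let $\gamma:[0,1]\to M$ be a minimizing geodesic from a nearest point $gZ_t$ to $x$. We have $F(t+a,x)\le d_M^2(x,gZ_{t+a})$, with equality at $a=0$. The first variation formula, used for both signs of $a$, gives
$$\partial_tF=-2\langle\gamma'(0),dg\,\dot Z_t\rangle=\langle\gamma'(0),H(gZ_t)\rangle.$$
Lemma B.2, applied to the orbit of $Z_t$, gives
$$\tfrac12\Delta F\le q-\langle\gamma'(0),H(gZ_t)\rangle.$$
The curvature terms cancel. So $\partial_tF+\frac12\Delta F\le q$ almost everywhere, and hence in the sense of distributions. Lemma B.3(a) yields (5) for $\sigma^2=T$.

### D.2 Existence for all time

Start Brownian motion at $Z_0$. By D.1, $\mathbb E\,d_Q^2(B_T,Z_T)\le qT$. Lemmas B.2 and B.3, applied to the single point $Z_0$, give $\mathbb E\,d_M^2(B_T,Z_0)\le mT$. Therefore
$$d_Q(Z_0,Z_T)\le\sqrt{qT}+\sqrt{mT}.$$
Moreover, $V(Z_t)$ is nondecreasing. Since $G$ is compact, the solution stays in a compact subset of the regular set on bounded time intervals. It is thus defined for all $t\ge0$.

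### D.3 Final result

For any $z\in M$, the triangle inequality in $L^2$ and the minimality of $\hat Y$ give
$$d_Q(\hat Y,z)\le\big(\mathbb E\,d_Q^2(X,\hat Y)\big)^{1/2}+\big(\mathbb E\,d_Q^2(X,z)\big)^{1/2}\le2\big(\mathbb E\,d_Q^2(X,z)\big)^{1/2}.\tag{18}$$
With $z=Z_{\sigma^2}$ and (5), this proves the first bound in (6).

The same argument for the empirical law gives $n\,d_Q^2(\hat Y_n,z)\le4\sum_id_Q^2(X_i,z)$. The summands are independent, so (5) gives the second bound. ∎

*Proof of Corollary 3.* By homogeneity and criticality, $\nabla\log V(\rho u)=pu/\rho$ for $\rho>0$. So $Z_t=\sqrt{\delta^2+pt}\;u$ solves (2) for every $\delta>0$. Taking means in (5) and letting $\delta\to0$ gives
$$\mathbb E\,d_Q^2(X,\sigma\sqrt p\,u)\le|Y|^2+q\sigma^2.$$
Apply (18) and divide by $\sigma\sqrt p$. ∎

## Appendix E. Proof of Theorem 4: the residuals

Consider the closed set of samples that can be registered exactly,
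$$S=\{(g_1z,\dots,g_nz):z\in M,\ g_1,\dots,g_n\in G\}\subset M^n.$$
By definition, $R_n=\operatorname{dist}^2(\cdot,S)$. The product $M^n$ has nonnegative curvature. The sample is Brownian motion on $M^n$ at time $\sigma^2$, started at $(Y_1,\dots,Y_n)$.

The set $S^*=S\cap(M^*)^n$ is open in $S$. It is the preimage of the diagonal under the submersion $(M^*)^n\to(M^*/G)^n$. It is therefore a submanifold of codimension $k=(n-1)q$.

### E.1 The registrable samples form a minimal submanifold

**Lemma E.1.** *The mean curvature vector of $S^*$ vanishes.*

*Proof.* The group $G^n$ acts isometrically and preserves $S^*$, so it suffices to work at a point $(z,\dots,z)$. There the tangent space is the orthogonal sum of two parts. The first consists of the $n$ copies of $T_z(Gz)$. The second is the diagonal space
$$\{(v,\dots,v):v\perp T_z(Gz)\}.$$

In a diagonal direction, the geodesic $(\exp_z av,\dots,\exp_z av)$ of $M^n$ stays in $S^*$ for small $a$. These directions contribute nothing to the mean curvature.

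In a direction $e$ of the $i$-th copy of $T_z(Gz)$, move only the $i$-th point, along a geodesic of the orbit. This curve lies in $S^*$ and has acceleration $(0,\dots,h(e,e),\dots,0)$.

Summing over orthonormal bases, we find that the mean curvature vector of $S^*$ is the normal component of $(H(z),\dots,H(z))$. This vector belongs to the diagonal space, so its normal component is zero. ∎

### E.2 Nearest points avoid the singular shapes

The following lemma is a form of Huckemann's manifold stability theorem [9].

**Lemma E.2.** *If $x_1$ is principal, every point of $S$ nearest to $(x_1,\dots,x_n)$ lies in $S^*$.*

*Proof.* After acting by $G^n$, we may assume that the nearest point is $(z,\dots,z)$. Then $z$ minimizes $\sum_id_M^2(x_i,\cdot)$. Write $x_i=\exp_z\xi_i$ along minimizing geodesics. The first variation formula gives $\sum_i\xi_i=0$.

Let $g\in G_z$. The point $(z,\dots,z)$ is also nearest to $(gx_1,x_2,\dots,x_n)$. Hence $dg\,\xi_1+\sum_{i\ge2}\xi_i=0$, so $dg\,\xi_1=\xi_1$ and $gx_1=x_1$.

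Thus $G_z\subset G_{x_1}$. Since $x_1$ is principal, so is $z$. ∎

### E.3 Final result

Almost every point of $M^n$ has a principal first coordinate. Lemmas E.2, E.1 and B.2 therefore give $\frac12\Delta R_n\le k$ almost everywhere, and hence in the sense of distributions. Lemma B.3(a) proves (7).

In the linear case $S$ is a cone. Its points nearest to the sample have the form $(g_1\hat Y_n,\dots,g_n\hat Y_n)$, so $\sum_i|X_i|^2-R_n=n|\hat Y_n|^2$. Since $nm-k=np+q$, Lemma B.3(b) proves (8).

Finally, suppose that the two sides of (7) have the same mean, in the linear case. Their difference is the integral of the nonnegative measure $k-\frac12\Delta R_n$ against the heat kernel over the times $(0,\sigma^2)$. The heat kernel is positive, so this measure vanishes.

By Weyl's lemma, $R_n$ is then smooth. It is homogeneous of degree two, so it is a nonnegative quadratic form, and its zero set $S$ is a linear subspace. This subspace contains $(x,\dots,x)$ and $(gx,x,\dots,x)$, and hence $(gx-x,0,\dots,0)$. So $gx-x$ lies in the orbit of the origin, which means that $gx=x$ for all $g$ and $x$. ∎
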